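# A Second-Moment Proof for the Analytic Kernel Test of Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the asymptotic null distribution and the consistency of the conditional independence test of Scetbon, Meunier and Romano. The proof measures a regression error by the Hilbert–Schmidt norm of its conditional second-moment matrix. One Cauchy–Schwarz inequality then controls every remainder term, and the one estimate needed on ridge regression follows directly from the normal equation. No learning-rate theorem, exponential inequality or convergence in RKHS norm is used.

## 1 Introduction

Given $n$ independent copies of a random vector $(X,Z,Y)$, a conditional independence (CI) test has to decide between
$$H_0:\ X\perp Y\mid Z\qquad\text{and}\qquad H_1:\ X\not\perp Y\mid Z .$$
When $Z$ is continuous, a valid test can have power only if the null hypothesis is restricted (Shah and Peters, 2020). A common restriction is that certain regressions on $Z$ can be learned, and the test is then built from their residuals (Zhang et al., 2011; Shah and Peters, 2020; Bergen et al., 2026).

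A second family of tests compares analytic mean embeddings at finitely many locations (Chwialkowski et al., 2015; Jitkrittum et al., 2017). Scetbon, Meunier and Romano (2022), hereafter SMR, combine the two ideas. Their main result (Propositions 3.6 and 3.7 there) says that a vector of residual covariances is asymptotically Gaussian under $H_0$, that it can be normalized, and that the resulting test is consistent. The difficulty is that the regressions are fitted on $r\le n$ of the same $n$ observations that form the statistic.

In this paper, we derive that result from one inequality (Proposition 3.3) and one estimate (Proposition 3.6), both proved in full. Beyond second moments, the probabilistic tools are Markov's inequality, the law of large numbers, the central limit theorem and Slutsky's lemma. We cover all the values of $\beta$, $\gamma$, $r$ and $\delta_n$ that SMR allow, with their regularization parameter. We make explicit three conditions on which their argument tacitly relies. Appendix B, which is not part of the proof, shows that the result is false without any one of them.

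### 1.1 Related Work

SMR expand the statistic around an oracle version and write the remainders as inner products in tensor-product RKHSs. They bound these using deviations of several empirical mean embeddings and two learning rates, one in $L^2$ and one in RKHS norm. The rates are quoted from Fischer and Steinwart (2020), whose proof uses Bernstein inequalities for vectors and operators. They concern the parameter $\lambda\asymp r^{-1/(\beta+\gamma)}$, whereas SMR state their result for the smaller value $\lambda=r^{-1/(1+\gamma)}$. We keep only the initial expansion, and our argument treats both values and everything between them.

Shah and Peters (2020, Theorem 6) give the closest argument. We take from them the idea of controlling cross terms by conditioning. Their theorem requires the product of the two mean squared errors to be $o_P(1/n)$, as do its extensions by Lundborg et al. (2022) and Bergen et al. (2026). The shortest earlier route we know combines it with a separate analysis of ridge regression, both in sample and out of sample, such as theirs together with Lin et al. (2017) or Mourtada and Rosasco (2022). That route does not reach the statement of SMR. For the admissible choice $\beta=2$, $\gamma=1/2$, $r\approx n^{2/3}$, it bounds each error only by $r^{-1/(1+\gamma)}\approx n^{-4/9}$. We need no product condition, and we do not distinguish training points from the others.

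Newey and Robins (2018) and McClean et al. (2024) show that two regressions fitted on independent samples may be undersmoothed. The same effect is at work here, with the independence supplied by $H_0$. Our comparison of empirical and population covariance operators is a variant of the one in Lin et al. (2017) and Guo et al. (2017), and we reprove it in a few lines. The use of analyticity is due to Chwialkowski et al. (2015). Our contribution is the choice of error measure, which lets one estimate serve for the null law, the normalization and the consistency.

## 2 Background and Notations

Let $k$ be a bounded continuous positive definite kernel on $\mathbb R^D$. The *mean embedding* of a probability measure $P$ is the element $\mu_P(t):=\int k(s,t)\,dP(s)$ of its RKHS. The kernel is *characteristic* if $P\mapsto\mu_P$ is injective, and *analytic* if it is real analytic on $\mathbb R^D\times\mathbb R^D$. A nonzero function in the RKHS of an analytic kernel vanishes only on a Lebesgue null set. This standard fact is recalled in Appendix A.1.

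For operators and matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert–Schmidt norm and $\preceq$ is the semidefinite order. We write $v\otimes v$ for the operator $h\mapsto\langle v,h\rangle v$. If $0\preceq A\preceq B$, then $\|A\|_{\mathrm{HS}}\le\|B\|_{\mathrm{HS}}$, because $\operatorname{Tr}A^2\le\operatorname{Tr}AB\le\operatorname{Tr}B^2$.

The variables $X,Y,Z$ take values in Euclidean spaces $\mathcal X,\mathcal Y,\mathcal Z$. We put $\ddot X:=(X,Z)$ and $\ddot{\mathcal X}:=\mathcal X\times\mathcal Z$. The observations $(x_i,z_i,y_i)_{i\le n}$ are i.i.d. with the law $P$ of $(X,Z,Y)$.

**Conditioning on the design.** Let $\mathbb E_{\mathbf z}$ denote expectation given $\mathbf z:=(z_1,\dots,z_n)$. For random $W_n\ge0$ and deterministic $b_n>0$,
$$\mathbb E_{\mathbf z}W_n=o_P(b_n)\quad\Longrightarrow\quad W_n=o_P(b_n).\tag{1}$$
Indeed, Markov's inequality gives $\mathbb P(W_n>\eta b_n)\le\mathbb E\min\{1,\mathbb E_{\mathbf z}W_n/(\eta b_n)\}\to0$ for every $\eta>0$.

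## 3 A second-moment analysis of the $\ell^p$ test

We first recall the oracle statistic and the reason it detects conditional dependence. We then introduce our measure of error and bound it for regularized least squares (RLS). The main theorem follows.

### 3.1 The Oracle Statistic

**Assumption 3.1.** The kernel $k=k_{\ddot{\mathcal X}}\otimes k_{\mathcal Y}$ on $\ddot{\mathcal X}\times\mathcal Y$ is positive definite, bounded, continuous, characteristic and analytic.

Since $k$ is bounded and nonzero, both factors are bounded in absolute value by a constant $c$. Fix $J\ge1$ locations $\mathbf t_j=(\mathbf t^{(1)}_j,t^{(2)}_j)\in\ddot{\mathcal X}\times\mathcal Y$ and define the responses
$$a^{(1)}_{ij}:=k_{\ddot{\mathcal X}}\big(\mathbf t^{(1)}_j,(x_i,z_i)\big),\qquad a^{(2)}_{ij}:=k_{\mathcal Y}\big(t^{(2)}_j,y_i\big).$$
For $m\in\{1,2\}$, their conditional means and noises are
$$f^{(m)}_j(z):=\mathbb E\big[a^{(m)}_{1j}\mid z_1=z\big],\qquad\varepsilon^{(m)}_{ij}:=a^{(m)}_{ij}-f^{(m)}_j(z_i).$$
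The vectors $\mathbf u_i:=(\varepsilon^{(1)}_{ij}\varepsilon^{(2)}_{ij})_{j\le J}$ are i.i.d. and bounded. The oracle statistic is $\mathbf S_n:=\frac1n\sum_i\mathbf u_i$, and we set $\boldsymbol\Sigma:=\mathbb E[\mathbf u_1\mathbf u_1^T]$. Let $\Gamma$ be an absolutely continuous probability measure on $\ddot{\mathcal X}\times\mathcal Y$. The next fact is due to SMR, and we include its proof.

**Proposition 3.2.** *Let Assumption 3.1 hold. Under $H_0$, $\mathbb E\mathbf u_1=0$. Under $H_1$, if the locations are drawn independently from $\Gamma$, then $\mathbb E\mathbf u_1\ne0$ for almost every draw.*

*Proof.* Let $P'$ be the law of $(X,Z,Y')$, where, given $(X,Z)$, the variable $Y'$ follows the conditional law of $Y$ given $Z$. Then $H_0$ means $P=P'$. The $j$-th coordinate of $\mathbb E\mathbf u_1$ is
$$\mathbb E\big[a^{(1)}_{1j}a^{(2)}_{1j}\big]-\mathbb E\big[f^{(1)}_j(Z)f^{(2)}_j(Z)\big]=(\mu_P-\mu_{P'})(\mathbf t_j).$$
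This is zero under $H_0$. Under $H_1$, the function $\mu_P-\mu_{P'}$ is a nonzero element of the RKHS of $k$, so its zero set is $\Gamma$-null. ∎

### 3.2 A Measure of Error

For a bounded random vector $U$ in a separable Hilbert space, define
$$\rho(U):=\big\|\mathbb E_{\mathbf z}[U\otimes U]\big\|_{\mathrm{HS}}.$$

**Proposition 3.3.** *Let $U,V$ be bounded random vectors in $\mathbb R^n$. Then $\mathbb E_{\mathbf z}\|U\|_2^2\le\sqrt n\,\rho(U)$. If $U$ and $V$ are independent given $\mathbf z$, then*
$$\mathbb E_{\mathbf z}\Big[\Big(\sum_iU_iV_i\Big)^2\Big]\le\rho(U)\rho(V)\qquad\text{and}\qquad\mathbb E_{\mathbf z}\Big[\sum_iU_i^2V_i^2\Big]\le\rho(U)\rho(V).$$

*Proof.* Put $M:=\mathbb E_{\mathbf z}[UU^T]$ and $M':=\mathbb E_{\mathbf z}[VV^T]$. The three left-hand sides equal $\sum_iM_{ii}$, $\sum_{i,l}M_{il}M'_{il}$ and $\sum_iM_{ii}M'_{ii}$. Apply the Cauchy–Schwarz inequality. ∎

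A noise vector $\boldsymbol\varepsilon^{(m)}_j:=(\varepsilon^{(m)}_{ij})_{i\le n}$ has a diagonal conditional second-moment matrix, with entries at most $c^2$. Hence
$$\rho\big(\boldsymbol\varepsilon^{(m)}_j\big)\le c^2\sqrt n.\tag{2}$$
It will be enough to show that the estimation errors are of smaller order than this.

### 3.3 Estimation of the Conditional Means

For each $(m,j)$, let $H^{m,j}_{\mathcal Z}$ be a separable RKHS on $\mathcal Z$ with a bounded measurable kernel $k^{m,j}_{\mathcal Z}$. Let $L^{m,j}_Z$ be the integral operator of this kernel on $L^2(P_Z)$. The RLS estimator of $f^{(m)}_j$ uses the first $r$ observations:
$$h^{(m)}_{j,r}:=\operatorname*{argmin}_{h\in H^{m,j}_{\mathcal Z}}\ \frac1r\sum_{i=1}^r\big(h(z_i)-a^{(m)}_{ij}\big)^2+\lambda\|h\|^2_{H^{m,j}_{\mathcal Z}}.$$
We use the capacity and source conditions of SMR. Their additional moment condition is not needed.

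**Assumption 3.4.** For some $Q>0$ and $\gamma\in[0,1]$, we have $\operatorname{Tr}\big((L^{m,j}_Z+\lambda)^{-1}L^{m,j}_Z\big)\le Q\lambda^{-\gamma}$ for all $\lambda>0$ and all $(m,j)$.

**Assumption 3.5.** For some $\beta\in(1,2]$, each $f^{(m)}_j$ lies in the range of $(L^{m,j}_Z)^{\beta/2}$.

From now on, $r=r_n\le n$ and $\lambda=\lambda_n$ are deterministic and satisfy
$$n^{\frac{\beta+\gamma}{2\beta}}=o(r),\qquad r^{-\frac1{1+\gamma}}\le\lambda\le r^{-\frac1{\beta+\gamma}}.\tag{3}$$
The statement of SMR takes $\lambda$ at the left endpoint. We collect the estimation errors at all $n$ points in the vector
$$\mathbf d^{(m)}_j:=\big(f^{(m)}_j(z_i)-h^{(m)}_{j,r}(z_i)\big)_{i\le n}.$$
The following estimate holds under both hypotheses. It is proved in Appendix A.2.

**Proposition 3.6.** *Under Assumptions 3.1, 3.4, 3.5 and condition (3), $\rho(\mathbf d^{(m)}_j)=o_P(\sqrt n)$ for every $(m,j)$.*

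### 3.4 The Test Statistic and Its Normalization

Replacing the conditional means by their estimators gives
$$\widetilde{\mathbf u}_i:=\Big(\big(a^{(1)}_{ij}-h^{(1)}_{j,r}(z_i)\big)\big(a^{(2)}_{ij}-h^{(2)}_{j,r}(z_i)\big)\Big)_{j\le J},$$
$$\widetilde{\mathbf S}_{n,r}:=\frac1n\sum_{i=1}^n\widetilde{\mathbf u}_i,\qquad\boldsymbol\Sigma_{n,r}:=\frac1n\sum_{i=1}^n\widetilde{\mathbf u}_i\widetilde{\mathbf u}_i^T.$$
For $p\ge1$ and $\delta_n>0$, the two statistics of SMR are
$$\widetilde{\mathrm{CI}}_{n,r,p}:=\|\widetilde{\mathbf S}_{n,r}\|_p^p,\qquad\widetilde{\mathrm{NCI}}_{n,r,p}:=\big\|(\boldsymbol\Sigma_{n,r}+\delta_n\mathrm{Id}_J)^{-1/2}\widetilde{\mathbf S}_{n,r}\big\|_p^p.$$
We can now state their result. Its proof is in Appendix A.3.

**Theorem 3.7.** *Let Assumptions 3.1, 3.4, 3.5 and condition (3) hold. Let $p\ge1$, $J\ge1$, and let $(\delta_n)$ be any positive sequence tending to $0$.*

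*(i) Under $H_0$, for any locations, $\sqrt n\,\widetilde{\mathbf S}_{n,r}\to\mathcal N(0,\boldsymbol\Sigma)$ in law and $\boldsymbol\Sigma_{n,r}\to\boldsymbol\Sigma$ in probability. If $\boldsymbol\Sigma$ is invertible, then*
$$\sqrt n\,(\boldsymbol\Sigma_{n,r}+\delta_n\mathrm{Id}_J)^{-1/2}\,\widetilde{\mathbf S}_{n,r}\to\mathcal N(0,\mathrm{Id}_J)\quad\text{in law}.$$

*(ii) Under $H_1$, for almost every independent draw of the locations from $\Gamma$ and for every $q\in\mathbb R$,*
$$\mathbb P\big(n^{p/2}\,\widetilde{\mathrm{CI}}_{n,r,p}\ge q\big)\to1\qquad\text{and}\qquad\mathbb P\big(n^{p/2}\,\widetilde{\mathrm{NCI}}_{n,r,p}\ge q\big)\to1.$$

**Remark 3.8.** Three conditions are explicit here and tacit in SMR.

- The normalized limit requires $\boldsymbol\Sigma$ to be invertible. Their use of Slutsky's lemma needs this too.
- The regression kernels are bounded and measurable. This is a hypothesis of the theorem of Fischer and Steinwart that they invoke.
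- The kernel $k$ is jointly analytic. SMR follow Chwialkowski et al. in defining analyticity one variable at a time, but their argument needs the mean embeddings to be analytic. That consequence is all we use, and only in (ii).

The last two conditions hold for the Gaussian kernels with which SMR run the test.

**Conclusion.** The null law, the normalization and the consistency of the test all follow from the estimate $\rho(\mathbf d)=o_P(\sqrt n)$. If $N$ is the effective dimension of a regression, its variance contributes a term of order $N/r$ to the usual mean squared error bound, but only $\sqrt N/r$ to our bound on $\rho(\mathbf d)/n$. This is why second moments suffice even at the small regularization parameter chosen by SMR.

# Supplementary Material

## A Proofs

### A.1 On the Zeros of Functions in an Analytic RKHS

We use three classical facts.

- A smooth function $g$ is real analytic if and only if, near each point, $|\partial^\alpha g|\le AB^{|\alpha|}\alpha!$ for some constants $A,B$ and all multi-indices $\alpha$ (Krantz and Parks, 2002, Section 2.2).
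- If a kernel $k$ is smooth, so is every $g$ in its RKHS, and $|\partial^\alpha g(t)|\le\|g\|\,(\partial^{\alpha,\alpha}k(t,t))^{1/2}$ (Steinwart and Christmann, 2008, Corollary 4.36).
- The zero set of a nonzero real analytic function on $\mathbb R^D$ is Lebesgue null (Mityagin, 2020).

If $k$ is analytic, the first fact gives $\partial^{\alpha,\alpha}k(t,t)\le AB^{2|\alpha|}(\alpha!)^2$ locally. The second then gives $|\partial^\alpha g|\le\|g\|\sqrt A\,B^{|\alpha|}\alpha!$. So $g$ is analytic and the third fact applies.

### A.2 Proof of Proposition 3.6

*Proof.* Fix $(m,j)$ and drop these indices. Let $H$ be the regression RKHS, $h$ the RLS estimator and $\phi_i:=k_{\mathcal Z}(z_i,\cdot)$. We have $\|\phi_i\|\le\kappa$ for a constant $\kappa$. Define the following operators on $H$:
$$C:=\mathbb E[\phi_1\otimes\phi_1],\qquad C_s:=\frac1s\sum_{i\le s}\phi_i\otimes\phi_i,\qquad T:=C_r+\lambda,\qquad R:=(C+\lambda)^{-1/2}.$$
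The canonical map $\iota:H\to L^2(P_Z)$ is Hilbert–Schmidt, with $L_Z=\iota\iota^*$ and $C=\iota^*\iota$. By its singular value decomposition, Assumptions 3.4 and 3.5 give
$$N:=\operatorname{Tr}(RCR)=\mathbb E\|R\phi_1\|^2\le Q\lambda^{-\gamma},\qquad f=C^{(\beta-1)/2}g\ \text{ for some }g\in H,$$
after changing $f$ on a $P_Z$-null set.

**The design.** Let $w_s:=\lambda^{-1/2}\|R(C-C_s)\|_{\mathrm{HS}}$. The operator $RC_s$ is an average of $s$ i.i.d. terms with mean $RC$. So for $s\ge r$, by (3),
$$\mathbb Ew_s^2\le\frac{\mathbb E\big[\|R\phi_1\|^2\|\phi_1\|^2\big]}{s\lambda}\le\frac{\kappa^2Q}{r\lambda^{1+\gamma}}\le\kappa^2Q.$$
Thus $w_r$ and $w_n$ are $O_P(1)$. Since $\|R\|\le\lambda^{-1/2}$, we have $\|RC_sR-RCR\|_{\mathrm{HS}}\le w_s$. Together with $0\preceq RCR\preceq\mathrm{Id}$, this gives
$$\|RC_nR\|\le1+w_n,\qquad\|RC_rR\|_{\mathrm{HS}}\le\sqrt N+w_r.\tag{4}$$
Let $G:=T^{-1/2}R^{-1}$. From $R^{-1}=RT+R(C-C_r)$ we get
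$$G^*G=R^{-1}T^{-1}R^{-1}=\mathrm{Id}+R(C-C_r)\,T^{-1/2}G.$$
As $\|T^{-1/2}\|\le\lambda^{-1/2}$, it follows that $\|G\|^2\le1+w_r\|G\|$. Hence $\|G\|\le1+w_r$.

**The error.** The normal equation reads $Th=C_rf+\frac1r\sum_{i\le r}\varepsilon_i\phi_i$. Since $T^{-1}=RG^*GR$, it gives
$$f-h=RG^*Gv,\qquad\text{where}\quad v:=\lambda Rf-\frac1r\sum_{i\le r}\varepsilon_iR\phi_i.$$
Let $\Phi:H\to\mathbb R^n$ be evaluation at $z_1,\dots,z_n$, so that $\|\Phi R\|^2=n\|RC_nR\|$. Then $\mathbf d=Av$, where $A:=\Phi RG^*G$ depends only on $\mathbf z$. Therefore
$$\rho(\mathbf d)=\big\|A\,\mathbb E_{\mathbf z}[v\otimes v]\,A^*\big\|_{\mathrm{HS}}\le n(1+w_n)(1+w_r)^4\,\rho(v).\tag{5}$$
Given $\mathbf z$, the $\varepsilon_i$ are independent and centred, with variances at most $c^2$. So
$$\mathbb E_{\mathbf z}[v\otimes v]\preceq\lambda^2\,Rf\otimes Rf+\frac{c^2}r\,RC_rR.$$
For $x\ge0$ we have $x^{\beta-1}/(x+\lambda)\le(x+\lambda)^{\beta-2}\le\lambda^{\beta-2}$, whence $\lambda^2\|Rf\|^2\le\lambda^\beta\|g\|^2$. With (4) and $\lambda\le1$, we obtain
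$$\rho(v)\le\lambda^\beta\|g\|^2+\frac{c^2(\sqrt N+w_r)}r=O_P\Big(\lambda^\beta+\frac{\lambda^{-\gamma/2}}r\Big).$$
By (3) and $\beta\le2$, we have $\lambda^\beta\le r^{-\frac\beta{\beta+\gamma}}$ and $\lambda^{-\gamma/2}\le r^{\frac\gamma{2+2\gamma}}\le r^{\frac\gamma{\beta+\gamma}}$. Hence $\rho(v)=O_P\big(r^{-\frac\beta{\beta+\gamma}}\big)=o_P(n^{-1/2})$, and (5) gives the claim. ∎

### A.3 Proof of Theorem 3.7

*Proof.* Fix $j$. The fitted residual vectors are $\boldsymbol\varepsilon^{(m)}_j+\mathbf d^{(m)}_j$. So the $j$-th coordinate of $\widetilde{\mathbf u}_i-\mathbf u_i$ is the sum of $U_iV_i$ over the three pairs
$$(U,V)=\big(\boldsymbol\varepsilon^{(1)}_j,\mathbf d^{(2)}_j\big),\quad\big(\mathbf d^{(1)}_j,\boldsymbol\varepsilon^{(2)}_j\big),\quad\big(\mathbf d^{(1)}_j,\mathbf d^{(2)}_j\big).$$

**Under $H_0$.** In each pair, $U$ is a function of $(x_i,z_i)_{i\le n}$ and $V$ is a function of $(y_i,z_i)_{i\le n}$. They are therefore independent given $\mathbf z$. By (2) and Proposition 3.6, $\rho(U)\rho(V)=o_P(n)$. By Proposition 3.3 and (1), both $(\sum_iU_iV_i)^2$ and $\sum_iU_i^2V_i^2$ are then $o_P(n)$. Summing over the pairs and over $j$, we get
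$$\sqrt n\,\big(\widetilde{\mathbf S}_{n,r}-\mathbf S_n\big)=o_P(1),\qquad\frac1n\sum_{i=1}^n\|\widetilde{\mathbf u}_i-\mathbf u_i\|_2^2=o_P(1).$$
The first relation, Proposition 3.2 and the central limit theorem give $\sqrt n\,\widetilde{\mathbf S}_{n,r}\to\mathcal N(0,\boldsymbol\Sigma)$. Since the $\mathbf u_i$ are bounded, the second relation and the Cauchy–Schwarz inequality give $\boldsymbol\Sigma_{n,r}=\frac1n\sum_i\mathbf u_i\mathbf u_i^T+o_P(1)$. This tends to $\boldsymbol\Sigma$ by the law of large numbers. Slutsky's lemma completes (i).

**Under $H_1$.** By Proposition 3.2, we may fix locations with $\mathbb E\mathbf u_1\ne0$. Proposition 3.6, the first part of Proposition 3.3 and (1) give $\|\mathbf d^{(m)}_j\|_2^2=o_P(n)$. Also $\|\boldsymbol\varepsilon^{(m)}_j\|_2^2\le4c^2n$. Each pair thus satisfies $\sum_i|U_iV_i|\le\|U\|_2\|V\|_2=o_P(n)$, so
$$D_n:=\sum_{i=1}^n\|\widetilde{\mathbf u}_i-\mathbf u_i\|_2=o_P(n).$$
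It follows that $\widetilde{\mathbf S}_{n,r}\to\mathbb E\mathbf u_1\ne0$ in probability, which proves the first claim of (ii). Moreover,
$$\|\boldsymbol\Sigma_{n,r}\|\le\frac1n\sum_{i=1}^n\|\widetilde{\mathbf u}_i\|_2^2\le\frac2n\sum_{i=1}^n\|\mathbf u_i\|_2^2+\frac2nD_n^2=o_P(n).$$
Consequently, in probability,
$$n\,\big\|(\boldsymbol\Sigma_{n,r}+\delta_n\mathrm{Id}_J)^{-1/2}\widetilde{\mathbf S}_{n,r}\big\|_2^2\ \ge\ \frac{n\,\|\widetilde{\mathbf S}_{n,r}\|_2^2}{\|\boldsymbol\Sigma_{n,r}\|+\delta_n}\ \longrightarrow\ \infty.$$
All norms on $\mathbb R^J$ are equivalent, so the second claim follows. ∎

## B On the Three Conditions of Remark 3.8

The examples below show that none of the three conditions can be dropped. They play no role in the proof.

### B.1 Invertibility of the Covariance

Take $J=2$, with equal locations and equal regression kernels. The normalized vector then has two equal coordinates, so it cannot converge to $\mathcal N(0,\mathrm{Id}_2)$.

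### B.2 Boundedness of the Regression Kernels

Let $s$ range over $\{2^{-l}:l\ge1\}$. Set $\mathbb P(Z=s)=s^{24}$ and $\mathbb P(Z=-s)=s^{30}$, and put the remaining mass at $0$. Take $X=0$ and $Y=Z$, so that $H_0$ holds. Let $k$ be Gaussian with unit bandwidth, with one location at the origin. Both responses then equal $e^{-Z^2/2}$. For both regressions use the kernel
$$k_{\mathcal Z}(z,z')=b(z)b(z')\big(\mathbf 1_{z=z'}+\mathbf 1_{|z|=|z'|}\big),$$
where $b(s)=s^{-13/2}$, $b(-s)=s^{-29/2}$, $b(0)=1$, and $b=0$ elsewhere.

Since $\operatorname{Tr}L_Z=\mathbb E\,k_{\mathcal Z}(Z,Z)<\infty$, Assumption 3.4 holds with $\gamma=1$. The operator $L_Z$ is block diagonal. On the block $\{s,-s\}$, which has mass at most $2s^{24}$, it satisfies $L_Z\succeq s^{11}\mathrm{Id}$. As $\sum_ss^{24-22}<\infty$, every bounded function is in its range, and Assumption 3.5 holds with $\beta=2$. The choice $r=\lceil n^{4/5}\rceil$, $\lambda=r^{-1/2}$ satisfies (3).

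Let $s\to0$ along $n=s^{-30}$, so that $r=s^{-24}$. Consider the event that the first $r$ points contain $s$ exactly once and avoid $-s$, while the other points contain $-s$. Its probability tends to $e^{-1}(1-e^{-1})$. On this event,
$$h(-s)=\frac{e^{-s^2/2}\,b(s)b(-s)}{2b(s)^2+r\lambda}\sim\frac{s^{-8}}2.$$
The two residuals coincide, so $\sqrt n\,\widetilde{\mathbf S}_{n,r}\ge s^{15}\big(h(-s)-e^{-s^2/2}\big)^2\to\infty$. The sequence is not tight, and (i) fails.

### B.3 Joint Analyticity

Let $w(s):=s^2/(1+s^2)$ and $w_u(s):=w(s)e^{-us^2/2}$. On $\mathbb R$, set $\ell(0,0):=1$ and otherwise
$$\ell(s,t):=1+\frac{w(s)w(t)}{s^2-st+t^2}=1+\int_0^\infty w_u(s)w_u(t)\,e^{-u(s-t)^2/2}\,du.$$
The integral shows that $\ell$ is positive definite. It is bounded and continuous because $0\le\ell-1\le\min(1/4,|st|)$, and each function $\ell(s,\cdot)$ is analytic.

Let $k=k_{\ddot{\mathcal X}}\otimes\ell$ with $k_{\ddot{\mathcal X}}$ Gaussian. To see that $k$ is characteristic, suppose a finite signed measure $\eta$ has energy $\iint k\,d\eta\,d\eta=0$. Gaussian kernels give positive energy to every nonzero finite signed measure, so $w_u(y)\,\eta=0$ for almost every $u$. Thus $\eta$ is carried by $\{y=0\}$. There $k$ reduces to $k_{\ddot{\mathcal X}}$, and so $\eta=0$.

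Put $\omega:=e^{\mathrm i\pi/3}$ and $F(\zeta):=\omega^2\zeta^2/(\zeta+\omega)^4$. This function is bounded and holomorphic on the closed upper half-plane, and it is real at $t\omega$ for $t>0$. Since $|s-t\omega|^2=s^2-st+t^2$, Poisson's formula gives
$$\int_{\mathbb R}\frac{\operatorname{Im}F(s)}{s^2-st+t^2}\,ds=0\qquad(t>0).$$
The density $\operatorname{Im}F/w$ is integrable and nonzero. Add an atom at $0$ to make its total mass zero. The resulting measure is a multiple of $P_1-P_0$, for two distinct probability measures whose $\ell$-embeddings agree on $(0,\infty)$.

Let $Z=0$, let $X$ be uniform on $\{0,1\}$, and let $Y\sim P_x$ given $X=x$. Then $H_1$ holds. With Gaussian regression kernels we may take $\beta=2$, $\gamma=0$, $r=n$ and $\lambda=1/n$. Each coordinate of $\widetilde{\mathbf S}_{n,n}$ is then the empirical covariance of the two responses, plus $O(n^{-2})$. If all $t^{(2)}_j>0$, the true covariances vanish, so $\sqrt n\,\widetilde{\mathbf S}_{n,n}=O_P(1)$. Such locations have positive probability when $\Gamma$ is Gaussian, and (ii) fails.
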